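\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bmax}{b_{\max}}

\title{\textbf{A Counting Proof of Throughput Optimality\\ for LLM Inference and AI Agents}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server for a large language model (LLM) processes tokens in batches of limited size. Dai, Deng, Li and Peng identified the largest load such a server can sustain, and showed that work-conserving scheduling is stable below that load. They gave one proof by fluid limits and another by a quadratic Lyapunov function. In this paper, we prove their theorem by counting batches. Below capacity, too few tokens arrive to fill all the batches, so unfilled batches occur at a positive rate. They occur only in finitely many states, so one of those states is positive recurrent. The proof takes a few lines and uses no Lyapunov function, drift criterion, fluid limit or condition on the order of service. The same count covers unbounded request lengths with finite means, and AI-agent networks with acyclic or fork-join routing.
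\end{abstract}

\medskip
\noindent\textbf{Keywords:} LLM inference, batch-service queues, work conservation, positive recurrence, sample-path analysis

\section{Introduction}

An LLM server first reads the prompt of a request (\emph{prefill}) and then writes the answer one token at a time (\emph{decode}). To use its hardware well, it groups tokens from many requests into batches of at most $\bmax$ tokens. A scheduling algorithm is \emph{work-conserving} if it fills the batch whenever it can. Orca \citep{orca} and the chunked-prefill scheduler of \citet{sarathi} are the standard examples.

\citet{ddlp} modeled this system as a discrete-time Markov chain (DTMC). Their main theorem compares the rate at which tokens arrive with the rate at which back-to-back full batches remove them. If the first rate is larger, the backlog diverges under every algorithm. If it is smaller, the chain is positive recurrent under every work-conserving algorithm that satisfies $K$-FCFS, a relaxed first-come-first-served condition. The stability half is where the work lies. Table~\ref{tab:proofs} lists the arguments we know for it and for its nearest analogue.

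\begin{table}[ht]
\centering
\small
\caption{Stability proofs for one LLM server. The third row concerns a different model.}
\label{tab:proofs}
\begin{tabular}{@{}p{0.29\linewidth}p{0.38\linewidth}p{0.26\linewidth}@{}}
\toprule
Proof & Model-specific steps & General tool\\
\midrule
\citet[App.~B]{ddlp} & Bounded overtaking, fluid limits, draining of the fluid model & Fluid stability theorem\\
\citet[App.~C]{ddlp} & Drift of a tuned quadratic function, in two cases & Foster's criterion\\
\citet{nie} & Drift of the outstanding memory demand & Foster's criterion\\
This paper & A count of the full batches & Law of large numbers\\
\bottomrule
\end{tabular}
\end{table}

Each earlier argument constructs a measure of the backlog, shows that it tends to fall when it is large, and invokes a stability criterion. We ask:
\begin{quote}
\emph{Does stability already follow from the fact that a server cannot process more tokens than it receives?}
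\end{quote}
It does. Suppose a full batch takes $T$ slots and tokens arrive at rate $\rho<\bmax/T$. In $n$ slots the scheduler makes at least $\lfloor n/T\rfloor$ decisions, but it has tokens for only about $\rho n/\bmax$ full batches. At every other decision, work conservation forces the system to hold fewer than $\bmax$ requests. The chain therefore spends a positive fraction of its time in a finite set, which a transient or null recurrent chain cannot do.

Our contributions are the following.
\begin{itemize}
\item A short, self-contained proof of the main theorem of \citet{ddlp}, for all their batch processing times and every work-conserving algorithm (Section~\ref{sec:main}).
\item An extension to unbounded request lengths with finite means, for algorithms whose unfilled batches serve every request (Section~\ref{sec:unbounded}).
\item A proof by the same count of their stability results for multi-class servers, directed acyclic graph (DAG) networks and fork-join networks, with $K$-FCFS removed (Section~\ref{sec:agents}).
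\end{itemize}

\subsection{Background}

\textbf{Stability of LLM servers.}
The model and the theorem are due to \citet{ddlp}, and our proof of the instability half is essentially theirs. Their principal stability proof follows the fluid-limit method of \citet{dai95} and \citet{dh}, which they chose because it extends to networks. Their direct Lyapunov proof already dispenses with $K$-FCFS for a single server. As written, it treats one batch per slot, and it uses the additional property that an unfilled batch serves every request present.

\citet{nie} study a memory-constrained server with bounded request lengths and unit batch times. They apply Foster's criterion to a workload that is a sum over the requests. A drift argument of that kind can be adapted to the present model by accounting for the batch in progress. The count below needs no test function, conditional expectation or drift criterion.

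\medskip\noindent
\textbf{Sample-path arguments.}
The idea behind the count is classical: a single-server queue with load $\varrho<1$ is idle for a fraction $1-\varrho$ of the time. \citet{es94,es99} develop such pathwise arguments systematically, including for multiserver systems. Deducing positive recurrence from time averages is also an established method. For instance, \citet{mm} use tightness on average to treat cascades of queues, and our network induction is in the same spirit. The property that enough jobs guarantee service at full rate is central to the framework of \citet{wcfs}. Our contribution is the observation that these ideas, applied to unfilled batches in place of idle time, give the whole theorem.

\section{LLM Inference Setup}\label{sec:setup}

We recall the setup of \citet{ddlp}.

\subsection{Requests and batches}

A request has $p$ prefill tokens and $d$ decode tokens left to process. While $p>0$, it may contribute up to $p$ prefill tokens to a batch, and no decode token. Once $p=0$, it may contribute at most one decode token per batch. It departs when the batch containing its last decode token ends.

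The \emph{token load} $b$ of a batch is its total number of tokens. It must satisfy $0\le b\le\bmax$. The batch is \emph{full} if $b=\bmax$ and \emph{unfilled} otherwise. In particular, an empty batch is unfilled.

\subsection{Batch processing time}

\begin{assumption}\label{asm}
A batch of load $b$ takes an integer number of slots
\[
t_b=c+a\lceil b/b_0\rceil ,
\]
where $a,c\ge0$ are not both zero and $b_0$ divides $\bmax$.
\end{assumption}

We write $T=t_{\bmax}$ and $\mu=\bmax/T$. Note that $T\ge1$, and that $t_b\le T$ for every $b\le\bmax$.

\section{Stochastic Model and Throughput Optimality}

\subsection{The queueing model}\label{sec:model}

\textbf{Arrivals.}
In slot $n=0,1,2,\dots$, a number $A_n$ of requests arrive. The $A_n$ are i.i.d.\ with mean $\lambda$. The prefill and decode lengths $(v_p,v_d)$ of the requests are i.i.d.\ pairs of positive integers, independent of $(A_n)$. They are bounded by $(v_p^{\max},v_d^{\max})$ and have means $(m_p,m_d)$. Hence the numbers of tokens arriving in successive slots are i.i.d.\ with mean
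\[
\rho=\lambda(m_p+m_d).
\]

\noindent\textbf{State.}
The state $X(n)$ at the start of slot $n$ has two parts. The first is the remaining time $R(n)\in\{0,\dots,T-1\}$ of the current batch. The second lists, in order of arrival, the unprocessed token counts $(p_i,d_i)\le(v_p^{\max},v_d^{\max})$ of the requests present. We write $|X(n)|=\sum_i(p_i+d_i)$. Appendix~\ref{app:state} covers states that also carry request labels.

\medskip\noindent\textbf{Scheduling algorithms.}
Slot $n$ is a \emph{decision slot} if $R(n)=0$. At such a slot every request present has $d_i\ge1$, and the algorithm picks a feasible batch as a function of $X(n)$. The algorithm is \emph{work-conserving} if the batch is full whenever
\begin{equation}\label{eq:wc}
\sum_i\bigl(p_i+\mathbf 1\{p_i=0\}\bigr)\ge\bmax .
\end{equation}
When \eqref{eq:wc} fails, it may pick any feasible batch, even the empty one.

\medskip\noindent\textbf{System dynamics.}
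When a batch of load $b$ is picked in slot $n$, its tokens are subtracted from the list at once. The counter $R$ then runs down to the next decision slot, $n+\max(t_b,1)$. Finished requests leave just before that slot. New requests are appended to the list at the end of each slot. This makes $X$ a DTMC on a countable set.

\subsection{The main theorem and its proof}\label{sec:main}

A state is positive recurrent if its mean return time is finite. We call a DTMC \emph{positive recurrent} if, from every initial state, it almost surely reaches such a state. It then stays in the class of that state, on which it has a stationary distribution. For an irreducible chain this is the usual notion, since positive recurrence is a class property. We use this wording because the hypotheses do not force irreducibility; see Appendix~\ref{app:state}.

\begin{theorem}[{\citealp[Section~3.2]{ddlp}}]\label{thm:main}
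Consider the model of Section~\ref{sec:model} under Assumption~\ref{asm}.

\smallskip\noindent
\textup{(a)} \textbf{Instability.} If $\rho>\mu$, then $|X(n)|\to\infty$ almost surely under every scheduling algorithm.

\smallskip\noindent
\textup{(b)} \textbf{Stability.} If $\rho<\mu$, then $X$ is positive recurrent under every work-conserving algorithm.
\end{theorem}

The original statement of (b) also assumes $K$-FCFS, so it is a special case. We need one textbook fact, and we include its proof.

\begin{lemma}\label{lem:freq}
Almost surely, a DTMC on a countable set visits each state that is not positive recurrent only $o(n)$ times in its first $n$ steps.
\end{lemma}

\begin{proof}
It suffices to treat one state. A transient state is visited finitely often. If a null recurrent state is visited at all, the gaps between visits are i.i.d.\ with infinite mean. By the strong law of large numbers, the time $\tau_k$ of the $k$th visit then satisfies $\tau_k/k\to\infty$.
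\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix any initial state. Let $S(n)$ be the number of tokens that are present initially or arrive before slot $n$. By the strong law, $S(n)/n\to\rho$ almost surely.

\smallskip\noindent\textbf{Part (a).}
Assumption~\ref{asm} gives $t_b\ge(b/\bmax)(c+a\bmax/b_0)=b/\mu$, so no batch processes more than $\mu$ tokens per slot. The batches picked before slot $n$ do not overlap, and they end by time $n+T$. Hence $|X(n)|\ge S(n)-\mu(n+T)\to\infty$.

\smallskip\noindent\textbf{Part (b).}
Any $T$ consecutive slots contain a decision slot, so at least $\lfloor n/T\rfloor$ batches are picked before slot $n$. At most $S(n)/\bmax$ of them are full. Hence, almost surely,
\begin{equation}\label{eq:count}
\#\{\text{unfilled batches picked before slot }n\}
\;\ge\;\Bigl\lfloor\frac nT\Bigr\rfloor-\frac{S(n)}{\bmax}
\;=\;\eta n+o(n),
\end{equation}
where $\eta=(\mu-\rho)/\bmax>0$. Each term of the sum in \eqref{eq:wc} is at least $1$. So an unfilled batch is picked only in the set $F$ of states with $R=0$ and fewer than $\bmax$ requests. This set is finite, because the lengths are bounded. By \eqref{eq:count}, the number of visits to some state of $F$ is not $o(n)$. By Lemma~\ref{lem:freq}, that state is positive recurrent.
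\end{proof}

This completes the proof of the main theorem. The remaining results show how far the count \eqref{eq:count} reaches.

\subsection{Extension to unbounded lengths}\label{sec:unbounded}

Bounded lengths were used only to make $F$ finite. Finite means are enough if unfilled batches pass over no request. This holds for any algorithm that takes all available tokens when it cannot fill the batch.

\begin{proposition}\label{prop:unbounded}
Allow unbounded lengths with $m_p+m_d<\infty$, and suppose $\rho<\mu$. If the algorithm is work-conserving and every unfilled batch takes at least one token from each request present, then $X$ is positive recurrent.
\end{proposition}

\begin{proof}
Put $v=v_p+v_d$, and choose $L$ with $\varepsilon:=\lambda\,\E[v\,\mathbf 1\{v>L\}]<\eta$. Call a request \emph{long} if it has more than $L$ tokens on arrival, or at time $0$ if it is present then. Each unfilled batch picked while a long request is present uses a token of a long request. By the strong law, at most $\varepsilon n+o(n)$ such batches are picked before slot $n$.

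By \eqref{eq:count}, at least $(\eta-\varepsilon)n+o(n)$ unfilled batches remain. Each is picked in a state with fewer than $\bmax$ requests, all with at most $L$ tokens. There are finitely many such states, and Lemma~\ref{lem:freq} applies as before.
\end{proof}

\section{Throughput Optimality for AI-Agent Networks}\label{sec:agents}

An AI agent makes several LLM calls, possibly on different servers. Following \citet[Section~5]{ddlp}, consider servers $s=1,\dots,M$, each as in Section~\ref{sec:setup}, with budgets $\bmax^s$ and capacities $\mu_s$. Server $s$ handles its own finite set $\mathcal J_s$ of request classes and may mix them in a batch. Its list records the class of each request, and its algorithm reads only its own counter and list.

On each visit to class $j$, a request independently draws bounded positive lengths with means $(m_p^j,m_d^j)$. It moves on at the end of the slot in which its last batch ends. Simultaneous arrivals at a server are ordered by a fixed rule that ignores higher-numbered servers. The vectors of external arrival counts are i.i.d.\ across slots. We consider two kinds of routing.

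\medskip\noindent\textbf{DAG networks.}
Class $j$ has external arrival rate $\alpha^j$. A request finishing class $i$ independently moves to class $j$ with probability $P_{ij}$, and otherwise leaves. The matrix $I-P$ is invertible, and no request moves to a lower-numbered server. The total arrival rates solve $\lambda^j=\alpha^j+\sum_i\lambda^iP_{ij}$. The case $M=1$ is a multi-class server with arbitrary feedback.

\medskip\noindent\textbf{Fork-join networks.}
Each server has one class, and requests arrive at server $1$ at rate $\lambda$. A request finishing there sends one sub-task to each of the servers $2,\dots,M-1$. It joins server $M$ when the last of these finishes, and leaves after service there. Thus $\lambda^j=\lambda$ for all $j$. The state also records which unfinished sub-tasks are siblings. This determines the join buffers, since a finished sub-task waits exactly as long as it has an unfinished sibling.

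\begin{theorem}\label{thm:net}
In either network, suppose that every server is work-conserving and that
\[
\rho_s:=\sum_{j\in\mathcal J_s}\lambda^j(m_p^j+m_d^j)<\mu_s,\qquad s=1,\dots,M.
\]
Then the DTMC of the network is positive recurrent.
\end{theorem}

\citet{ddlp} obtain these conclusions from fluid limits under $K$-FCFS. Our proof, in Appendix~\ref{app:net}, is an induction on $s$. By the count, server $s$ holds few requests for a positive fraction of the time. By induction, the upstream servers stay in a finite set for a fraction of the time as close to $1$ as we wish. So both happen together for a positive fraction of the time.

\section{Future Directions and Conclusion}

The stability of a work-conserving LLM server follows from one inequality: the number of full batches is at most the number of tokens received, divided by the budget. The same inequality handles unbounded lengths and feedforward networks. It has three limits that invite further work.
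\begin{itemize}
\item \textbf{Coupled servers.} The network induction needs upstream servers to evolve on their own. It does not cover join-the-shortest-queue routing, which \citet{ddlp} treat by fluid limits. Nor does it cover cycles among servers, where their simulations show that work conservation can fail to give stability.
\item \textbf{Batch size limits.} If a batch may contain only a few requests, a long queue need not be able to fill it. Unfilled batches are then no longer confined to a finite set of states.
\item \textbf{Latency.} The count shows how often the queue is short. It gives no bound on the mean or tail of the delay.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(2023)]{sarathi}
A.~Agrawal, A.~Panwar, J.~Mohan, N.~Kwatra, B.~S. Gulavani, and R.~Ramjee.
SARATHI: Efficient LLM inference by piggybacking decodes with chunked prefills.
arXiv:2308.16369, 2023.

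\bibitem[Dai(1995)]{dai95}
J.~G. Dai.
On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models.
\emph{Annals of Applied Probability}, 5(1):49--77, 1995.

\bibitem[Dai and Harrison(2020)]{dh}
J.~G. Dai and J.~M. Harrison.
\emph{Processing Networks: Fluid Models and Stability}.
Cambridge University Press, 2020.

\bibitem[Dai et~al.(2025)]{ddlp}
J.~G. Dai, T.~Deng, Y.~Li, and T.~Peng.
Throughput-optimal scheduling algorithms for LLM inference and AI agents.
arXiv:2504.07347, 2025. Section and appendix numbers refer to the revised, four-author version.

\bibitem[El-Taha and Stidham(1994)]{es94}
M.~El-Taha and S.~Stidham, Jr.
Sample-path stability conditions for multiserver input-output processes.
\emph{Journal of Applied Mathematics and Stochastic Analysis}, 7(3):437--456, 1994.

\bibitem[El-Taha and Stidham(1999)]{es99}
M.~El-Taha and S.~Stidham, Jr.
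\emph{Sample-Path Analysis of Queueing Systems}.
Kluwer, 1999.

\bibitem[Grosof et~al.(2022)]{wcfs}
I.~Grosof, M.~Harchol-Balter, and A.~Scheller-Wolf.
WCFS: A new framework for analyzing multiserver systems.
\emph{Queueing Systems}, 102:143--174, 2022.

\bibitem[Miyazawa and Morozov(2022)]{mm}
M.~Miyazawa and E.~Morozov.
Stability of a cascade system with two stations and its extension for multiple stations.
arXiv:2203.14294, 2022.

\bibitem[Nie et~al.(2026)]{nie}
C.~Nie, N.~Si, and Z.~Zhou.
A queueing-theoretic framework for stability analysis of LLM inference with KV cache memory constraints.
arXiv:2605.04595, 2026.

\bibitem[Norris(1997)]{norris}
J.~R. Norris.
\emph{Markov Chains}.
Cambridge University Press, 1997.

\bibitem[Yu et~al.(2022)]{orca}
G.-I. Yu, J.~S. Jeong, G.-W. Kim, S.~Kim, and B.-G. Chun.
Orca: A distributed serving system for Transformer-based generative models.
In \emph{Proceedings of OSDI}, 2022.

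\end{thebibliography}

\appendix

\section{Conventions for the State Space}\label{app:state}

\citet{ddlp} leave some conventions implicit. This appendix checks that Theorem~\ref{thm:main}(b) holds under the natural alternatives. The proof in Section~\ref{sec:main} uses none of it. Throughout, $\rho<\mu$ and the algorithm is work-conserving.

\medskip\noindent\textbf{Irreducibility.}
The hypotheses allow transient states. Take $T=1$, $\bmax=3$ and exactly one arrival per slot, with lengths $(1,1)$. Then $\rho=2<3=\mu$, but under every algorithm a system started empty is never empty again. So the theorem must either assume irreducibility or be worded as in Section~\ref{sec:main}. Our statement covers both readings.

Suppose, however, that $\Prob(A_0=0)>0$ and that the algorithm never picks the empty batch when a request is present. From any state, a long enough run of slots without arrivals empties the system. The states reachable from the empty state then form the only closed communicating class. By Theorem~\ref{thm:main}, the chain on this class is irreducible and positive recurrent.

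\medskip\noindent\textbf{Mean hitting times.}
For reducible chains, stability is sometimes defined by finite mean hitting times of a finite set. The count gives this too. Start from a state $x$ with counter $r$, and let $\tau$ be the first time in $F$. Before $\tau$, full batches are picked in slots $r,r+T,\dots$, so $\mu(\tau\wedge n-r)\le S(\tau\wedge n)$. Wald's identity gives $\E_xS(\tau\wedge n)=|x|+\rho\,\E_x(\tau\wedge n)$. Letting $n\to\infty$, we obtain
\[
\E_x\tau\le\frac{|x|+\mu r}{\mu-\rho}.
\]
Since $\E_x|X(1)|\le|x|+\rho$, the mean return time to $F$ is finite as well.

\medskip\noindent\textbf{Request labels.}
Requests may carry i.i.d.\ marks from a finite set, such as a type or the text of the prompt. The set $F$ is still finite, so the proof is unchanged.

Absolute arrival indices grow forever, so they cannot be part of a recurrent state. One may, however, record the \emph{lag} of each request, meaning the number of requests that have arrived after it, departed or not. This is natural under the $K$-FCFS condition, which says that whenever request $j$ gets a decode token, every request $i\le j-K$ still present gets a token in the same batch. Under that condition the lags are bounded on $F$, by the following overtaking count from \citet[App.~B]{ddlp}.

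Put $v^{\max}=v_p^{\max}+v_d^{\max}$, and let request $i$ be present at a time when the state is in $F$. Consider the requests $j>i$ that have arrived since time $0$. Fewer than $K$ have $j<i+K$, and fewer than $\bmax$ are still present. Each of the others got its last decode token in a batch that also served $i$. There are at most $v^{\max}$ such batches, each serving at most $\bmax$ requests. So the lag of $i$ is at most $\ell_0+K+(v^{\max}+1)\bmax$, where $\ell_0$ bounds the lags in the initial state. The chain therefore visits only a finite subset of $F$, and the proof of Theorem~\ref{thm:main}(b) applies.

\section{Proof of Theorem~\ref{thm:net} (DAG and Fork-Join Networks)}\label{app:net}

We use the ergodic theorem for Markov chains \citep[Theorems~1.7.7 and~1.10.2]{norris}: an irreducible positive recurrent DTMC has a stationary distribution $\pi$, and almost surely the fraction of time it spends in each state $y$ tends to $\pi(y)$. The \emph{lower density} of a set $H$ of slots is $\liminf_n|H\cap[0,n)|/n$.

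\begin{proof}
Fix any initial state.

\smallskip\noindent\textbf{Step 1: Each server often holds few requests.}
Draw the whole route and all the lengths of each request when it enters the network, or at time $0$ if it is present then. The algorithms do not see future draws, so the law of the network is unchanged. Let $S_s(n)$ be the number of tokens ever brought to server $s$ by the requests that are present initially or enter the network before slot $n$.

The initial requests contribute an almost surely finite amount to $S_s(n)$. The contributions of successive slots are i.i.d.\ with mean $\rho_s$. In the DAG case this is because a request entering in class $i$ visits class $j$ on average $((I-P)^{-1})_{ij}$ times. Hence $S_s(n)/n\to\rho_s$ almost surely.

Server $s$ picks at most $S_s(n)/\bmax^s$ full batches before slot $n$, so \eqref{eq:count} applies to it. Almost surely, the slots in which it holds fewer than $\bmax^s$ requests have lower density at least
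\[
\eta_s=(\mu_s-\rho_s)/\bmax^s>0 .
\]

\smallskip\noindent\textbf{Step 2: Induction over the servers.}
Let $Y_s$ be the joint state of servers $1,\dots,s$, including the sibling relation among their sub-tasks. Nothing flows to a lower-numbered server, so $Y_s$ is a DTMC by itself. Only finitely many of its states have a given total number of requests and sub-tasks. We show by induction that $Y_s$ is positive recurrent, starting from the one-state chain $Y_0$.

Suppose $Y_{s-1}$ is positive recurrent. Almost surely it enters a positive recurrent class. By the ergodic theorem, there is then a finite set $G$, depending on that class, in which $Y_{s-1}$ spends a long-run fraction of time greater than $1-\eta_s$. By Step~1, the slots in which $Y_{s-1}\in G$ and server $s$ holds fewer than $\bmax^s$ requests have positive lower density.

In these slots $Y_s$ takes only finitely many values. So the number of visits of $Y_s$ to one of them is not $o(n)$. Lemma~\ref{lem:freq} holds for all states simultaneously, so this state is positive recurrent. This completes the induction, and $Y_M$ is the DTMC of the whole network.
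\end{proof}

\end{document}
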